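# When Does Global Fréchet Regression Invert Multidimensional Scaling? Elliptical Designs and a Sample Size Threshold in Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fréchet manifold learning represents random objects by multidimensional scaling (MDS) and returns to the object space by global Fréchet regression. The return map is known to converge to a population regression function. We ask whether it returns the right object when the data lie on a flat $m$-dimensional manifold in a Hadamard space. The answer depends on the law of the latent parameter. For $m\ge2$, the population map reproduces all flats in all Hadamard spaces if and only if this law is elliptically symmetric, and diagonal covariance matrices already force this condition. For a compactly supported elliptical law, the estimated map has error exactly zero on the convex hull of the MDS components, outside an event of exponentially small probability. No entropy condition is needed. For the uniform law on an ellipsoid, the sample size at which exact recovery sets in is $m^{m/4}e^{O(m)}$. Below it, in a fixed compact Hadamard space, even an observed object is reconstructed at a constant distance from the manifold.

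**Keywords:** CAT(0) space, elliptical distribution, exact recovery, global Fréchet regression, MDS, signed barycenter

## 1. Introduction

A low-dimensional representation of metric space valued data is most useful when its points can be turned back into objects. Gajardo and Müller (2026) proposed a general way to do this. They consider objects $\nu_i=\psi(\theta_i)$, where $\psi$ is, up to a linear change of variables, an isometry from a subset of $\mathbb R^m$ into a metric space. Classical MDS recovers the latent parameters $\theta_i$ up to an affine map. Global Fréchet regression (Petersen and Müller 2019) of the objects on their MDS components then serves as the inverse map.

Under uniqueness, entropy and growth conditions, Gajardo and Müller prove that this map converges to the population regression function $\nu_\oplus$, at rates approaching $n^{-1/2}$. This leaves open whether $\nu_\oplus=\psi$. They observe that the regression may leave the manifold, and they treat the absence of this behavior as a modeling assumption. The difficulty is that global Fréchet regression uses negative weights, even inside the convex hull of the data. A point off the manifold can then lower the objective by being far from the negatively weighted objects.

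The identity $\nu_\oplus=\psi$ is known in two situations. One is that of objects in a convex subset of a Hilbert space, such as univariate location-scale families (Petersen et al. 2021; Gajardo and Müller 2026, Examples 1 and 2). The other is that of a single Wasserstein geodesic, where $m=1$ (Fan and Müller 2025, Theorem 1).

Other work on curved spaces addresses different questions. Schötz (2022) and Kimura and Bondell (2025) study estimation error. Zhou and Uribe (2026) and Nguyen and Uribe (2026) study existence and computation of regression fits with signed weights, the former for predictors within a given Mahalanobis distance of the mean. Gallouët et al. (2026) relate signed Wasserstein barycenters to the convex order, and a relative of that order appears below. We know of no characterization of $\nu_\oplus=\psi$ in nonpositive curvature.

We give one for Hadamard spaces. These include covariance matrices with the affine-invariant metric and the space of phylogenetic trees (Billera et al. 2001). Both contain flats of high dimension, formed by commuting matrices and by trees with a common topology. We call the law of the latent parameter the *design*. Our results are as follows.

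First, we reduce exact recovery in all Hadamard spaces to an inequality for sublinear functions on $\mathbb R^m$ (Theorem 1). For a sample, this is a linear program in the MDS components.

Second, for $m\ge2$ recovery is exact at every parameter value if and only if the design is elliptical (Theorem 2). Ellipticity has a well-known role in regression with a misspecified link (Brillinger 1982; Li and Duan 1989). We borrow from that literature the view of a least squares slope as an average of gradients, and we use the characterization of spherical laws by Eaton (1986). Without ellipticity the inverse map can be inconsistent, even for interpolation.

Third, for compactly supported elliptical designs the estimated inverse map equals $\psi$ on the whole convex hull of the sample, with probability at least $1-Ce^{-cn}$ (Theorem 3). In this setting, the rate in Theorem 1 of Gajardo and Müller (2026) is replaced by zero error, and their conditions (U0)–(U2) are not needed.

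Fourth, for uniform designs on ellipsoids, exact recovery up to Mahalanobis distance $\rho$ sets in when $n^{2/m}$ is of order $\rho$, with absolute constants (Theorem 4). For the whole convex hull the threshold is $m^{m/4}e^{O(m)}$. Curvature of the ambient space therefore creates a curse of dimensionality for this global method.

Section 2 treats the population problem and Section 3 finite samples. Section 4 discusses limitations. All proofs are in the appendix.

## 2. Exact Fréchet Manifold Learning

### 2.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball of $\mathbb R^m$, and $t_\pm=\max(\pm t,0)$. A *design* is the law $F$ of a random vector $\theta\in\mathbb R^m$ with finite third moments, mean $\mu$ and positive definite covariance $\Sigma$. It is *elliptical* if $\Sigma^{-1/2}(\theta-\mu)$ is spherical, that is, invariant in law under orthogonal maps.

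Let $\Theta$ be a convex set containing the support of $F$, let $\psi:\Theta\to\Omega$, and put $\mathcal M=\psi(\Theta)$. We call $\psi$ a *flat* if the following conditions hold.

**(A1)** There is an invertible matrix $A$ with $d(\psi(x),\psi(x'))=|A(x-x')|$ for all $x,x'\in\Theta$.

**(A2)** $(\Omega,d)$ is a Hadamard space. That is, it is complete and geodesic, and every geodesic $\gamma:[0,1]\to\Omega$ and every $w\in\Omega$ satisfy
$$d^2(\gamma_t,w)\le(1-t)d^2(\gamma_0,w)+t\,d^2(\gamma_1,w)-t(1-t)d^2(\gamma_0,\gamma_1).\tag{1}$$

Condition (A1) is the isometry condition of Gajardo and Müller (2026). The global Fréchet regression function $\nu_\oplus(a)$ minimizes over $w\in\Omega$ the function
$$M(w,a)=E[s(\theta,a)\,d^2(\psi(\theta),w)],\qquad s(x,a)=1+(x-\mu)^T\Sigma^{-1}(a-\mu).\tag{2}$$
The weights are invariant under invertible affine changes of the parameter, and
$$E\,s(\theta,a)=1,\qquad E[s(\theta,a)(\theta-a)]=0,\qquad s(a,a)\ge1.\tag{3}$$

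Let $\theta_1,\dots,\theta_n$ be independent with law $F$. Denote their empirical law by $F_n$, averages under $F_n$ by $E_n$, their mean and covariance by $\bar\theta$ and $\hat\Sigma$, and their convex hull by $\mathcal H_n$. When $\hat\Sigma$ is invertible, define $s_n$ and $M_n$ by using $F_n$ in (2).

In that case MDS finds the dimension $m$ and returns the components $\eta(\theta_i)$, where $\eta(x)=RA(x-\bar\theta)$ for an orthogonal matrix $R$. By affine invariance, the estimated inverse map at $\eta(a)$ is the minimizer of $M_n(\cdot,a)$ (Gajardo and Müller 2026, proof of Theorem 1). It inverts MDS at this point precisely when that minimizer is $\psi(a)$.

For fixed $a\in\Theta$, put $f_w(x)=d^2(\psi(x),w)-|A(x-a)|^2$. Then
$$M(w,a)-M(\psi(a),a)=E[s(\theta,a)f_w(\theta)].\tag{4}$$
If $f_w$ is affine, (3) shows that this difference equals $f_w(a)=d^2(\psi(a),w)$. This is the case for every $w\in\mathcal M$. It is also the case for every $w\in\Omega$ when $\Omega$ is a convex subset of a Hilbert space. For univariate distributions with the Wasserstein metric, recovery is therefore always exact. Curvature changes this.

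**Example 1.** Let $\Omega=Y\times\mathbb R$, where $Y$ consists of three half-lines with a common endpoint, like the three topologies of a tree with four leaves. Two of the half-lines give a flat copy of $\mathbb R^2$. In this copy, observe $(1,1)$, $(-1,1)$, $(0,0)$ and $a=(0,-1)$.

The weights $s_n(\theta_i,a)$ are $(-4,-4,16,36)/11$. If $w$ lies at distance $t$ along the third half-line and has second coordinate $b$, then
$$M_n(w,a)-M_n(\psi(a),a)=t^2-4t/11+(b+1)^2.$$
The unique minimizer has $t=2/11$. An observed object is thus reconstructed with a topology that does not occur in the data.

### 2.2 A Criterion for Exactness

We call $F$ *exact at* $a\in\mathbb R^m$ if $\psi(a)$ minimizes $M(\cdot,a)$ for every flat whose domain contains $a$, in every Hadamard space. A function $N:\mathbb R^m\to\mathbb R$ is *sublinear* if it is convex and positively homogeneous.

**Theorem 1.** *A design $F$ is exact at $a$ if and only if*
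$$T(N,a):=E[s(\theta,a)N(\theta-a)]\ge0\quad\text{for every sublinear }N.\tag{5}$$

**Corollary 1.** *(a) If $m=1$, every design is exact at every point.*

*(b) Let $\hat\Sigma$ be invertible, and put $s_i=s_n(\theta_i,a)$, $I=\{i:s_i<0\}$ and $J=\{j:s_j>0\}$. Then $F_n$ is exact at $a$ if and only if $I$ is empty or there are numbers $\pi_{ij}\ge0$ with*
$$\sum_{i\in I}\pi_{ij}=s_j\quad(j\in J),\qquad\sum_{j\in J}\pi_{ij}(\theta_j-a)=|s_i|(\theta_i-a)\quad(i\in I).$$

Part (a) is the Hadamard counterpart of the theorem of Fan and Müller (2025). Part (b) rests on the usual duality for convex orders (Strassen 1965). Its equations are affine invariant, so they can be checked from the MDS components alone.

### 2.3 Elliptical Designs

Let $\mathcal S_m$ be the space of positive definite $m\times m$ matrices with the affine-invariant metric $d(P,Q)=\|\log(P^{-1/2}QP^{-1/2})\|_F$.

**Theorem 2.** *For $m\ge2$, the following are equivalent.*

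*(a) $F$ is elliptical.*

*(b) $F$ is exact at every $a\in\mathbb R^m$.*

*(c) For every flat $\psi:\mathbb R^m\to\mathcal S_m$ consisting of diagonal matrices and every $a\in\mathbb R^m$, the matrix $\psi(a)$ minimizes $M(\cdot,a)$.*

*If these conditions hold, then for every flat, $\psi(a)$ is the only minimizer whenever $a\in\Theta$ lies in the closed convex hull of the support of $F$.*

Conditions (b) and (c) include extrapolation when $F$ has bounded support. Failure also occurs in the interior of the support of very regular designs.

**Corollary 2.** *For each $m\ge2$ there are a cube $\Theta$, a design with independent coordinates and a smooth positive density on $\Theta$, a flat of diagonal matrices in $\mathcal S_m$, a nonempty open set $U\subset\Theta$ and a constant $c>0$ with the following property. Almost surely, for all large $n$ and all $a\in U$, every minimizer of $M_n(\cdot,a)$ is at distance at least $c$ from $\mathcal M$.*

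## 3. Exact Recovery From Finite Samples

### 3.1 Zero Error With High Probability

An empirical law is never elliptical when $m\ge2$. By Theorem 2, every sample therefore fails at some parameter value. The next result shows that these failures typically lie outside the convex hull of the sample.

We say that the sample *inverts MDS on* a set $S\subset\mathbb R^m$ if $\hat\Sigma$ is invertible and $\psi(a)$ is the only minimizer of $M_n(\cdot,a)$, for every $a\in S\cap\mathcal H_n$ and every flat in every Hadamard space. This property depends only on $\theta_1,\dots,\theta_n$.

**Theorem 3.** *Let $F$ be elliptical with compact support. There are $c,C>0$, depending only on $F$, such that the sample inverts MDS on $\mathcal H_n$ with probability at least $1-Ce^{-cn}$.*

Existence and uniqueness of the estimator are part of the conclusion. The space need not be bounded, separable or locally compact, and its curvature need not be bounded below.

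### 3.2 The Sample Size Threshold

Now let $F$ be uniform on a solid ellipsoid $\mathcal E\subset\mathbb R^m$. For $1\le\rho\le\sqrt{m+2}$, put
$$\mathcal E_\rho=\{a:(a-\mu)^T\Sigma^{-1}(a-\mu)\le\rho^2\}.$$
The largest of these sets is $\mathcal E$ itself.

**Theorem 4.** *There are absolute constants $c,C>0$ for which the following statements hold. In both, the probability tends to one as $m\to\infty$, uniformly in the admissible $n$ and $\rho$.*

*(i) If $n\ge(C\rho)^{m/2}$, then with probability tending to one the sample inverts MDS on $\mathcal E_\rho$.*

*(ii) Suppose that $m^5\le n\le(c\rho)^{m/2}$. There are a compact Hadamard space of dimension $m+1$ and a flat on $\mathcal E$ with $\operatorname{diam}\mathcal M=2$, neither depending on the sample, such that the following holds with probability tending to one. The point*
$$a=\mu+\rho(m+2)^{-1/2}(\theta_1-\mu)$$
*lies in $\mathcal E_\rho\cap\mathcal H_n$, and every minimizer of $M_n(\cdot,a)$ is at distance at least $1/32$ from $\mathcal M$.*

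For $\rho=\sqrt{m+2}$, the transition occurs at
$$\log n=\frac m4\log m+O(m).$$
The point in (ii) is then $\theta_1$, so the object that is reconstructed incorrectly is the first observation. The population map is exact by Theorem 2, so this error is due entirely to sampling.

The exponent has a geometric explanation. At Mahalanobis distance $\rho$, the negative weights have total mass of order $\rho$, while all weights sum to one. The sample must therefore resolve the ellipsoid to relative depth about $1/\rho$. A cap of that depth has probability $\rho^{-m/2}e^{O(m)}$. Similar cap counts govern polytope approximation (Naszódi et al. 2020) and the vertices of random polytopes (Bárány and Füredi 1988).

## 4. Discussion

For flats in Hadamard spaces, the modeling assumption behind Fréchet manifold learning can be replaced by a condition on the latent parameters. Ellipticity guarantees it in the population, and Corollary 1 checks it in a sample.

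The negative results concern the global weights, not every possible inverse map. For $a\in\mathcal H_n$, any nonnegative weights with barycenter $a$ recover $\psi(a)$, by Jensen's inequality for the convex function $f_w$. Such weights do not permit extrapolation.

The space in Theorem 4(ii) has very large metric entropy, so the theorem is compatible with known rates, whose constants depend on that entropy. Our constants $c$ and $C$ are far apart and give no numerical guidance for small $m$. The threshold is proved only for uniform designs on ellipsoids.

Finally, we assume that $\Theta$ is convex and that the objects are observed without error. Wasserstein spaces of multivariate distributions are not Hadamard spaces and are not covered.

## Appendix A. Standard Facts

**(F1)** In a Hadamard space (Sturm 2003, Proposition 2.4),
$$|d^2(x,w)-d^2(x,v)-d^2(y,w)+d^2(y,v)|\le2\,d(x,y)\,d(v,w).$$

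**(F2)** The space $\mathcal S_m$ is Hadamard. Gluing two Hadamard spaces along isometric closed convex subsets gives a Hadamard space (Bridson and Haefliger 1999, Chapter II.10 and Theorem II.11.1).

In particular, let $\Theta\subset\mathbb R^m$ be closed and convex, and let $P\subset\Theta$ be compact and convex. We may attach a *page* $P\times[0,3/2]$ to $\Theta$ along $P\times\{0\}$, and we may do so for finitely many sets $P$. The inclusion of $\Theta$ is then a flat. For $x\in\Theta$ and $w=(a,t)$ in the page over $P$,
$$d(x,w)=\min_{c\in P}\big\{|x-c|+(|c-a|^2+t^2)^{1/2}\big\}.$$
Hence
$$d^2(x,w)=t^2+\min_{c\in P}\Big\{(|x-c|+|c-a|)^2+2|x-c|\big(\sqrt{|c-a|^2+t^2}-|c-a|\big)\Big\}.\tag{6}$$
This is at least $t^2+|x-a|^2$, with equality for $x\in P$.

**(F3)** Let $Z$ be a function of $n$ independent variables that changes by at most $L/n$ when one variable is changed. Then $P(Z>EZ+t)\le\exp(-2nt^2/L^2)$ (McDiarmid 1989).

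**(F4)** For $0<\varepsilon\le1$, the unit sphere of $\mathbb R^k$ has an $\varepsilon$-net with at most $(3/\varepsilon)^k$ points.

**(F5)** If $F$ has compact support, then $EW_1(F_n,F)\to0$, where $W_1$ is the 1-Wasserstein distance.

## Appendix B. Auxiliary Results and Proofs

### B.1 The Population Problem

**Lemma 1.** *Let $\psi$ be a flat, $a\in\Theta$ and $w\in\Omega$. Then $f=f_w$ is convex, and*
$$|f(x)-f(x')|\le2\,d(\psi(a),w)\,|A(x-x')|.$$
*Moreover, there is a sublinear $N$ such that for all $x\in\Theta$,*
$$N(x-a)\ge f(x)\ \text{ if }s(x,a)\le0,\qquad N(x-a)\le f(x)\ \text{ if }s(x,a)\ge0.$$

**Proof.** The map $\psi$ sends segments to geodesics, and along these (1) is an equality for the point $\psi(a)$. Subtracting this equality from (1) gives convexity. The Lipschitz bound is (F1).

Fix $x$, and put $g=d(\psi(x),w)$ and $r=|A(x-a)|$. For $0\le t\le1$, the triangle inequality gives
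$$f(a+t(x-a))\ge(g-(1-t)r)^2-t^2r^2=tf(x)+(1-t)(g-r)^2\ge tf(x).$$
Suppose $x$ is an interior point at which $f$ is differentiable. Letting $t\uparrow1$ gives $\nabla f(x)\cdot(x-a)\le f(x)$. So the tangent affine function $\ell_x$ satisfies
$$\ell_x\le f\text{ on }\Theta,\qquad\ell_x(x)=f(x),\qquad0\le\ell_x(a)\le f(a).$$
Such points are dense in $\Theta$, and their gradients are bounded. Taking limits gives affine functions $\ell_x$ with these properties, and with uniformly bounded slopes, for all $x\in\Theta$.

Define
$$\tilde\ell_x=\ell_x-\frac{\ell_x(a)}{s(a,a)}\,s(\cdot,a).$$
These affine functions vanish at $a$ and have bounded slopes, so $N(v)=\sup_x\tilde\ell_x(a+v)$ is sublinear. Where $s(\cdot,a)\ge0$, every $\tilde\ell_x$ is at most $f$. If $s(x,a)\le0$, then $\tilde\ell_x(x)\ge f(x)$. ∎

**Proof of Theorem 1.** By Lemma 1, $s(x,a)f_w(x)\ge s(x,a)N(x-a)$ on $\Theta$. Thus (4) and (5) imply exactness.

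Conversely, suppose $T(N,a)<0$. By (3), subtracting a linear minorant from $N$ does not change $T(N,a)$. After also adding a small multiple of $|\cdot|$, we may assume that $N>0$ away from the origin. By dominated convergence, $E[s(\theta,a)\max\{\delta,N(\theta-a)\}]<0$ for some $\delta>0$. Rescale $N$ so that $\delta=1$.

Attach to $\mathbb R^m$ a page over $P=\{x:N(x-a)\le1\}$, and put $f_t(x)=d^2(x,(a,t))-|x-a|^2$. For $x\in P$ we have $f_t(x)=t^2$. For $x\notin P$, let $c^*=a+(x-a)/N(x-a)$. Taking $c=c^*$ in (6) gives
$$1\le\frac{f_t(x)}{t^2}\le1+\frac{|x-c^*|}{|c^*-a|}=N(x-a).$$
If $c_t$ attains the minimum in (6), then
$$\frac{f_t(x)}{t^2}\ge1+\frac{2|x-c_t|}{\sqrt{|c_t-a|^2+t^2}+|c_t-a|}.$$
As $t\downarrow0$ we have $|x-c_t|+|c_t-a|\to|x-a|$, so all limit points of $c_t$ lie on the segment $[a,c^*]$. The lower limit of the last display is therefore at least $N(x-a)$.

Thus $f_t(x)/t^2\to\max\{1,N(x-a)\}$ for every $x$, and the convergence is dominated. So (4) is negative for small $t$. ∎

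**Proof of Corollary 1.** (a) By reflection we may assume $a\ge\mu$. A sublinear function on $\mathbb R$ is a linear function plus a nonnegative multiple of $v_+$. Since $s(x,a)\ge1$ for $x\ge a$, condition (5) follows from (3).

(b) If $I$ is empty, (5) follows from Jensen's inequality. Otherwise put $v_i=\theta_i-a$. A solution $\pi$ gives $|s_i|N(v_i)\le\sum_j\pi_{ij}N(v_j)$, and summing over $i$ gives (5).

Suppose there is no solution. As $\pi\ge0$ ranges over the solutions of the first set of equations, the tuples $(\sum_j\pi_{ij}v_j)_{i\in I}$ form a compact convex set. It does not contain $(|s_i|v_i)_{i\in I}$. Separation gives vectors $p_i$ with
$$\sum_{i\in I}|s_i|\,p_i\cdot v_i>\sum_{j\in J}s_j\max_{i\in I}p_i\cdot v_j.$$
Then $N(v)=\max_ip_i\cdot v$ violates (5). ∎

A sublinear $N$ is the support function of the compact convex set $K_N=\{p:p\cdot v\le N(v)\text{ for all }v\}$. We call $N$ *$r$-anchored at $a$* if $N(v)=\max_jp_j\cdot v$ for finitely many $p_j$, and each $j$ has a vector $v_j$ with
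$$p_j\cdot v_j=N(v_j),\qquad|a+v_j|\le r.$$

**Lemma 2.** *Let $F$ be spherical with covariance $\sigma^2I_m$, and let $N$ be sublinear. Then $b=\sigma^{-2}E[\theta\,N(\theta-a)]$ belongs to $K_N$, and*
$$T(N,a)=E[N(\theta-a)-b\cdot(\theta-a)]\ge0.$$
*If $N$ is $0.9$-anchored at $a$, then $T(N,a)\ge(\kappa/2)\operatorname{diam}K_N$, where $\kappa=E(e\cdot\theta-0.9)_+$ for any unit vector $e$.*

**Proof.** Let $u$ be a unit vector and $x^*=x-2(u\cdot x)u$. Subadditivity gives, for either sign of $u\cdot x$,
$$(u\cdot x)\{N(x-a)-N(x^*-a)\}\le2(u\cdot x)^2N(u).$$
Since $\theta^*$ has the law of $\theta$, taking expectations gives $2\sigma^2u\cdot b\le2\sigma^2N(u)$. Hence $b\in K_N$. Both sides of the stated identity equal $EN(\theta-a)+a\cdot b$, and the integrand on the right is nonnegative.

In the anchored case $(p_j-b)\cdot v_j\ge0$, so
$$N(x-a)-b\cdot(x-a)\ge\big((p_j-b)\cdot(x-a)\big)_+\ge\big((p_j-b)\cdot(x-a-v_j)\big)_+.$$
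Taking expectations gives $T(N,a)\ge\kappa|p_j-b|$ for every $j$. Finally, $\operatorname{diam}K_N\le2\max_j|p_j-b|$. ∎

**Proof of Theorem 2.** We may assume $\mu=0$ and $\Sigma=I_m$. Lemma 2 and Theorem 1 show that (a) implies (b), and (b) contains (c).

For uniqueness, assume (a) and let $w$ be a minimizer. Take $N$ from Lemma 1 and $b$ from Lemma 2. Then $0=E[s(\theta,a)f_w(\theta)]\ge T(N,a)\ge0$. Equality forces
$$f_w(\theta)\le N(\theta-a)=b\cdot(\theta-a)\quad\text{almost surely.}$$
By continuity and convexity, $f_w(x)\le b\cdot(x-a)$ at all points of $\Theta$ in the closed convex hull of the support. At $x=a$ this gives $w=\psi(a)$.

Now assume (c). Fix an orthonormal basis $u_1,\dots,u_m$, and write $x_k=u_k\cdot x$ and $X_k=u_k\cdot\theta$. For $t>0$ and $c,r\in\mathbb R$, consider the flat
$$\psi(x)=\operatorname{diag}(e^{x_2+\xi},e^{x_2-\xi},e^{x_3},\dots,e^{x_m}),\qquad\xi=t(x_1-c),$$
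and the point $a=cu_1+ru_2$. Let $w$ be block diagonal, with blocks
$$e^r\begin{pmatrix}\cosh1&\sinh1\\\sinh1&\cosh1\end{pmatrix}\quad\text{and}\quad I_{m-2}.$$
The first block of $\psi(x)^{-1}w$ has eigenvalues $e^{r-x_2\pm\zeta}$, where $\zeta>0$ and $\cosh\zeta=\cosh1\cosh\xi$. Hence
$$f_w(x)=2(\zeta^2-\xi^2)=:\varphi(\xi).$$
We have $0\le\zeta-|\xi|\le1$, and $\varphi(\xi)/|\xi|\to4\log\cosh1>0$ as $|\xi|\to\infty$.

By (c), $E[(1+cX_1+rX_2)\varphi(t(X_1-c))]\ge0$ for every real $r$. The coefficient of $r$ must therefore vanish. Dividing it by $t$ and letting $t\to\infty$ gives
$$E[X_2|X_1-c|]=0\quad\text{for all }c.$$
Taking two distributional derivatives in $c$ yields $E[X_2\mid X_1]=0$.

We finish with the argument of Eaton (1986). At each multiple of $u_1$, the derivative of the characteristic function of $\theta$ in direction $u_2$ is zero. The basis was arbitrary, so the characteristic function is constant on spheres about the origin. Thus $F$ is spherical. ∎

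**Proof of Corollary 2.** Start with independent standard logistic coordinates. This law is not elliptical, because a spherical law with independent coordinates is normal. Theorem 2 gives $\psi$, $a_0$ and $w$ for which (4) is negative. By dominated convergence, it remains negative after the law is conditioned on a large centered cube $\Theta$ with $a_0$ in its interior.

The difference $M_n(w,a)-M_n(\psi(a),a)$ is a quadratic polynomial in $a$ whose coefficients converge almost surely. It is therefore eventually at most some $-c'<0$ on a neighborhood $U$ of $a_0$.

On $\mathcal M$, the function $M_n(\cdot,a)$ is at least $M_n(\psi(a),a)$. On the 1-neighborhood of $\mathcal M$ it is Lipschitz, with a constant that is eventually bounded by a nonrandom number, uniformly in $a\in U$. So no minimizer lies within a fixed positive distance of $\mathcal M$. ∎

### B.2 Finite Samples

From now on $F$ is spherical with covariance $\sigma^2I_m$, and the convex hull of its support is $B$. An affine change of parameter achieves this in Theorems 3 and 4. In particular, $\kappa>0$ and $\sigma\le1$. Put
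$$\Delta_n=\sup_{x,a\in B}|s_n(x,a)-s(x,a)|,\qquad T_n(N,a)=E_n[s(\theta,a)N(\theta-a)],$$
with $\Delta_n=\infty$ if $\hat\Sigma$ is singular. Note that $T_n$ uses the population weights. If $N$ is sublinear and 1-Lipschitz, then
$$s(x,a)N(x-a)\text{ is }4\sigma^{-2}\text{-Lipschitz in each of }x,a\in B.\tag{7}$$

**Lemma 3.** *For $0<\delta\le1$, we have $P(\Delta_n>\delta)\le2\exp(-n\delta^2\sigma^8/3000)$.*

**Proof.** Let $\varepsilon=\delta\sigma^4/19$. Suppose that $|\bar\theta|$ and $\|E_n\theta\theta^T-\sigma^2I_m\|_F$ are both at most $\varepsilon$. Then, in operator norm,
$$\|\hat\Sigma-\sigma^2I_m\|\le2\varepsilon\le\sigma^2/2,\qquad\|\hat\Sigma^{-1}-\sigma^{-2}I_m\|\le4\varepsilon\sigma^{-4}.$$
Hence $\Delta_n\le16\varepsilon\sigma^{-4}+3\varepsilon\sigma^{-2}\le\delta$.

Each of the two quantities has mean at most $n^{-1/2}$ and satisfies (F3) with $L=2$. If $n\ge4/\varepsilon^2$, each exceeds $\varepsilon$ with probability at most $e^{-n\varepsilon^2/8}$. For smaller $n$ the claimed bound exceeds one. ∎

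A *test function at $a$* is a sublinear $N$ that is $3/4$-anchored at $a$ and satisfies $0\in K_N$ and $\operatorname{diam}K_N=1$. Test functions are 1-Lipschitz.

**Lemma 4.** *Let $a\in\mathcal H_n$ and $\Delta_n\le\delta\le1$. Suppose that $T_n(N,a)>2\delta$ for every test function $N$ at $a$. Then for every flat, $\psi(a)$ is the only minimizer of $M_n(\cdot,a)$.*

**Proof.** Write $s_i=s_n(\theta_i,a)$ and $I=\{i:s_i\le0\}$. Suppose that $\sum_is_if_w(\theta_i)\le0$. We show that $f_w(a)\le0$, which means $w=\psi(a)$. If $I$ is empty, this follows from Jensen's inequality.

Otherwise apply Lemma 1 to the design $F_n$, obtaining $N$. For $i\in I$, put $v_i=(\theta_i-a)/2$ and choose $p_i\in K_N$ with $p_i\cdot v_i=N(v_i)$. Define $N_1(v)=\max_{i\in I}p_i\cdot v$. Then
$$f_w(\theta_i)\le N_1(\theta_i-a)\quad(i\in I),\qquad f_w(\theta_i)\ge N_1(\theta_i-a)\quad(i\notin I).\tag{8}$$
In particular, $\sum_is_iN_1(\theta_i-a)\le0$.

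For $i\in I$ we have $s(\theta_i,a)\le1$. Thus $\theta_i\cdot a\le0$, and $|a+v_i|\le2^{-1/2}$. So $N_1$ is $3/4$-anchored at $a$.

Suppose the $p_i$ are not all equal, and let $p$ be one of them. Then $N_2(v)=(N_1(v)-p\cdot v)/\operatorname{diam}K_{N_1}$ is a test function. By (3),
$$0\ge n^{-1}\sum_is_iN_2(\theta_i-a)\ge T_n(N_2,a)-2\delta>0,$$
which is impossible.

Hence $N_1$ is linear, and $\sum_is_i\{f_w(\theta_i)-N_1(\theta_i-a)\}\le0$. By (8) every term is nonnegative, so every term vanishes. It follows that $f_w(\theta_i)\le N_1(\theta_i-a)$ for all $i$. Since $f_w$ is convex and $a\in\mathcal H_n$, we obtain $f_w(a)\le0$. ∎

**Proof of Theorem 3.** Suppose that $\Delta_n\le\kappa/16$ and $W_1(F_n,F)\le\kappa\sigma^2/16$. By Lemma 2 and (7), every test function at every $a\in B$ satisfies
$$T_n(N,a)\ge\kappa/2-\kappa/4>\kappa/8.$$
So Lemma 4 applies with $\delta=\kappa/16$. The first supposition fails with exponentially small probability by Lemma 3. The same is true of the second, by (F5) and (F3) with $L=2$. ∎

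### B.3 The Threshold

Here $F$ is uniform on $B$, so $\sigma^2=1/(m+2)$. The $W_1$ argument above is too crude for Theorem 4(i). We instead show that (5) survives a contraction of relative size about $1/\rho$, and that such a contraction absorbs the sampling error.

Put $h=1/(120\rho)$. For a unit vector $e$, write $x=ze+y$ with $y\perp e$, and put $r=|y|$ and $\hat y=y/r$. On the unit sphere of $e^\perp$, let $\omega$ be the normalized measure of a cap $\{u':u'\cdot u\ge1-h\}$. The mean of the uniform law on this cap is $\lambda u$, where $1-h\le\lambda\le1$. By (F4),
$$\omega\ge(\sqrt{2h}/3)^{m-1}\ge(h/5)^{m/2}.$$
Define the contraction $D(ze+y)=ze+\lambda y$.

**Lemma 5.** *Let $m\ge1600$, let $a=\alpha e$ with $0\le\alpha\le\rho\sigma$, and write $s=s(\theta,a)$. For every sublinear $N$,*
$$E[s_+N(D\theta-a)]-E[s_-N(D^{-1}\theta-a)]\ge\tfrac12T(N\circ D,a).$$

**Proof.** We have $Da=a$. After renaming $N\circ D$ as $N$, the claim becomes
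$$E\big[s_-\{N(D^{-2}\theta-a)-N(\theta-a)\}\big]\le\tfrac12T(N,a).\tag{9}$$
For $\alpha=0$ this follows from Lemma 2, so let $\alpha>0$.

Averaging $N$ over the orthogonal maps that fix $e$ changes neither side of (9). We may therefore assume that $N$ is invariant under these maps. Put $\phi(x)=N(x-a)$. For $z<\alpha$,
$$\phi(x)=(\alpha-z)\,\chi\Big(\frac r{\alpha-z}\Big),$$
where $\chi$ is convex and nondecreasing on $[0,\infty)$. Let $\gamma\ge0$ be the right derivative of $\chi$ at $1/(\lambda^2\alpha)$, and let $\beta=\min(\alpha,\sigma)$. Then $h\alpha\le\beta/120$ and $\alpha\sigma\le\beta$.

*The left side of (9).* Where $s<0$ we have $z<0$, and hence $\lambda^{-2}r/(\alpha-z)\le1/(\lambda^2\alpha)$. The difference in braces is then at most $\gamma(\lambda^{-2}-1)\le3h\gamma$. Also $Es_-\le\alpha/(2\sigma)$. So the left side is at most $\gamma\beta/(80\sigma)$.

*The right side of (9).* Let $\tau(x)=(1-|x|^2)/(2\sigma^2)$, which is a probability density with respect to $F$. Integration by parts gives the Stein identity $\sigma^{-2}E[\theta\phi]=E[\tau\nabla\phi]$. Homogeneity gives $a\cdot\nabla\phi=x\cdot\nabla\phi-\phi$ almost everywhere. Therefore
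$$T(N,a)=E[(1-\tau)\phi]+E[\tau z\,\partial_z\phi]+E[\tau\,y\cdot\nabla\phi].$$

The first term is nonnegative by Chebyshev's association inequality. Indeed, $1-\tau$ has mean zero and increases with $|x|$, and the spherical means of a convex function are nondecreasing in the radius. The second term is nonnegative because $\partial_z\phi$ is nondecreasing in $z$ and $\tau F$ is symmetric in $z$. The integrand of the third term is nonnegative because $\phi$ is convex and even in $y$.

Consider the set
$$G=\{\beta/2\le z<\beta,\ r\ge1-\sigma/4\}.$$
On $G$ we have $\alpha(1-\lambda^2r)\le\alpha(2h+\sigma/4)\le\beta/2\le z$. This says that $r/(\alpha-z)\ge1/(\lambda^2\alpha)$. Hence, almost everywhere on $G$,
$$y\cdot\nabla\phi=r\,\chi'\Big(\frac r{\alpha-z}\Big)\ge\gamma/2.$$

It remains to bound the mass of $G$ under $\tau F$. Under this law, $z$ has density proportional to $(1-z^2)^{(m+1)/2}$. The normalizing integral is at most $\sqrt{2\pi/(m+1)}$. On $[0,\sigma]$ the density is therefore at least $e^{-1/2}\sqrt{(m+1)/(2\pi)}\ge1/(5\sigma)$.

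Given $z$, the ratio $r^2/(1-z^2)$ has the $\mathrm{Beta}((m-1)/2,2)$ law. For $|z|\le\sigma$ this gives
$$E[1-r\mid z]\le z^2+\frac4{m+3}\le5\sigma^2.$$
By Markov's inequality, $r\ge1-\sigma/4$ has conditional probability at least $1-20\sigma\ge1/2$.

So $G$ has mass at least $\beta/(20\sigma)$, and $T(N,a)\ge\gamma\beta/(40\sigma)$. This proves (9). ∎

**Lemma 6.** *Fix $e$ and $0<\varepsilon<1$, and let $m\ge3$ and $n\ge6\varepsilon^{-4}(5/h)^{m/2}$. With probability at least $1-\exp(-n\varepsilon^2/18)$,*
$$E_n[q(z)\phi(D\theta)]\le E[q(z)\phi(\theta)]+16\varepsilon,$$
$$E[q(z)\phi(D\theta)]\le E_n[q(z)\phi(\theta)]+16\varepsilon,$$
*where $z=e\cdot\theta$. These bounds hold simultaneously for all 1-Lipschitz $q:[-1,1]\to[0,1]$ and all convex 1-Lipschitz $\phi:\mathbb R^m\to\mathbb R$ with $|\phi|\le2$ on $B$.*

**Proof.** Partition the range of $(z,r)$ into at most $6\varepsilon^{-2}$ rectangles with sides at most $\varepsilon$. This partitions $B$ into cells, and we discard those of probability zero. Define
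$$k(x,x')=\frac1{\omega F(Q)}\quad\text{if $x,x'$ lie in the same cell $Q$ and }\hat y\cdot\hat y'\ge1-h,$$
and $k(x,x')=0$ otherwise. This kernel is symmetric. Under $F$, the direction $\hat y$ is uniform and independent of $(z,r)$. Consequently,
$$\int k(x,x')\,dF(x')=1,\qquad\Big|\int k(x,x')x'\,dF(x')-Dx\Big|\le2\varepsilon,$$
and
$$\iint k^2\,dF\,dF\le\frac6{\varepsilon^2\omega}\le n\varepsilon^2.$$

Put
$$\hat k(x)=E_nk(x,\theta),\qquad\hat v(x)=E_n[k(x,\theta)(\theta-Dx)],\qquad Z=\int(|\hat k-1|+|\hat v|)\,dF.$$
Variance bounds and the Cauchy–Schwarz inequality give $E\int|\hat k-1|\,dF\le\varepsilon$ and $E\int|\hat v|\,dF\le4\varepsilon$. Changing one observation changes $Z$ by at most $6/n$. By (F3), $Z\le6\varepsilon$ with the stated probability. We work on this event.

By Jensen's inequality, $\phi(D\theta_i)\le\int k(\theta_i,x)\phi(x)\,dF(x)+2\varepsilon$. The function $q$ varies by at most $\varepsilon$ on a cell. Multiplying by $q(e\cdot\theta_i)$ and averaging therefore gives
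$$E_n[q\,\phi\circ D]\le\int\hat k\,q\phi\,dF+4\varepsilon\le E[q\phi]+2Z+4\varepsilon.$$
This is the first bound.

For the second, a subgradient of $\phi$ at $Dx$ has norm at most one, so
$$E_n[k(x,\theta)\phi(\theta)]\ge\hat k(x)\phi(Dx)-|\hat v(x)|.$$
Multiply by $q(e\cdot x)$ and integrate with respect to $F$. The left side becomes at most $E_n[q\phi]+2\varepsilon$. The right side becomes at least $E[q\,\phi\circ D]-2Z$. ∎

**Proof of Theorem 4(i).** The ball of radius $1/40$ centered at $(39/40)e$ lies in $B\cap\{z\ge0.95\}$. Hence $\kappa\ge40^{-m}/20$. Put $\varepsilon=\kappa\sigma^2/700$, so that $\varepsilon\ge41^{-m}$ for large $m$.

Take $C=600\cdot41^{10}$. Then $n\ge41^{5m}(5/h)^{m/2}$, and Lemma 6 applies. With probability tending to one, its conclusions hold for every $e$ in an $\varepsilon$-net of the sphere with at most $(3/\varepsilon)^m$ points. By Lemma 3, also $\Delta_n\le\kappa/16$ with probability tending to one. We work on these events.

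Let $|a|=\alpha\le\rho\sigma$, and let $N$ be a test function at $a$. Choose $e$ in the net so that $a_0=\alpha e$ satisfies $|a-a_0|\le\varepsilon$. We use the two bounds of Lemma 6 as follows:

- the first with $q=\sigma^2s(\cdot,a_0)_-/2$ and $\phi(x)=\lambda N(D^{-1}x-a_0)$;
- the second with $q=\sigma^2s(\cdot,a_0)_+/2$ and $\phi(x)=N(x-a_0)$.

Both functions $\phi$ are convex, 1-Lipschitz and zero at $a_0$, so they are admissible. Combining the two bounds with Lemma 5 and (7) gives
$$T_n(N,a)\ge\tfrac12T(N\circ D,a_0)-\Big(\frac{32}\lambda+32+4\Big)\frac\varepsilon{\sigma^2}\ge\tfrac12T(N\circ D,a_0)-\frac\kappa{10}.$$

Let $(p_j,v_j)$ be the pairs that anchor $N$. Then $N\circ D$ has slopes $Dp_j$, which attain the maximum at $D^{-1}v_j$. Moreover,
$$|a_0+D^{-1}v_j|=|D^{-1}(a_0+v_j)|\le(3/4+\varepsilon)/\lambda\le0.9.$$
Thus $N\circ D$ is $0.9$-anchored at $a_0$, and $\operatorname{diam}K_{N\circ D}\ge\lambda$. By Lemma 2,
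$$T_n(N,a)\ge\lambda\kappa/4-\kappa/10>\kappa/8.$$
Lemma 4 with $\delta=\kappa/16$ completes the proof. ∎

**Proof of Theorem 4(ii).** Take $c=1/288$, and in this proof put $h=72/\rho$. The assumption on $n$ gives $\rho>288$, $h<1/4$ and $n\le(4h)^{-m/2}$.

*The space.* The compact convex sets between $(1-h)B$ and $B$ form a totally bounded family in the Hausdorff metric. Take a finite $h/8$-net of this family, and replace each member $Q$ by $(Q+(h/8)B)\cap B$. Call the resulting finite family $\mathcal P$. For every compact convex $P_0$ between $(1-h)B$ and $B$, some $P\in\mathcal P$ satisfies
$$P_0\subset P\subset P_0+(h/4)B.$$
Let $\Omega$ be $B$ with a page attached over each $P\in\mathcal P$, and let $\psi$ be the inclusion of $B$.

*The sample.* Put $u_i=\theta_i/|\theta_i|$. Call $i$ *isolated* if $|\theta_i|\ge1-h/2$ and $u_i\cdot\theta_j\le1-h$ for all $j\ne i$. A cap of $B$ of height $h$ lies in a ball of radius $\sqrt{2h}$. So a given index fails to be isolated with probability at most
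$$e^{-mh/2}+n(2h)^{m/2}\le e^{-36m/\sqrt{m+2}}+2^{-m/2}\to0.$$

We have $a=\rho\sigma\theta_1$. Put $s_i=s_n(\theta_i,a)$ and $\xi_i=(\theta_i\cdot\theta_1/\sigma)_-$, so that $\xi_1=0$. Given $\theta_1$, the other $\xi_i$ are independent with second moments at most one. Their common conditional mean tends in probability to $(2\pi)^{-1/2}$. This is because $|\theta_1|\to1$ in probability, and $e\cdot\theta/\sigma$ has unit variance and is asymptotically normal.

Hence $n^{-1}\sum_i\xi_i\to(2\pi)^{-1/2}$ in probability. By the Cauchy–Schwarz inequality, the indices that are not isolated contribute $o_p(1)$ to this average.

Since $n\ge m^5$, Lemma 3 gives $\Delta_n\le1$ with probability tending to one. In that case $|(s_i)_--\rho\xi_i|\le2\le\rho/144$. Let $I$ be the set of isolated indices with $s_i<0$. With probability tending to one, therefore,
$$\Delta_n\le1,\qquad\frac1n\sum_{i=1}^n(s_i)_-\le\frac\rho2,\qquad\frac1n\sum_{i\in I}(s_i)_-\ge\frac\rho4.\tag{10}$$

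Assume (10). The weights $s_n(\theta_i,0)$ are nonnegative, so $0\in\mathcal H_n$ by (3). Thus $a\in\mathcal E_\rho\cap\mathcal H_n$. Also $s_1\ge0$, so $1\notin I$.

*A competitor off the manifold.* The set
$$P_0=\{x\in B:u_i\cdot x\le1-h\text{ for all }i\in I\}$$
contains $(1-h)B$, every $\theta_j$ with $j\notin I$, and hence $a$. Choose the corresponding $P\in\mathcal P$. Each $\theta_i$ with $i\in I$ is at distance at least $h/4$ from $P$.

Let $w=(a,3/2)$ in the page over $P$. We have $\sqrt{l^2+9/4}-l\ge1/2$ for $0\le l\le2$. So (6) gives
$$f_w(\theta_j)=9/4\quad(j\notin I),\qquad f_w(\theta_i)\ge9/4+h/4\quad(i\in I).$$
By (10),
$$M_n(w,a)-M_n(\psi(a),a)\le\frac94-\frac{h\rho}{16}=-\frac94.\tag{11}$$

*Points near the manifold.* Let $w'=(b,t)$ lie in any page. Its distance from $\mathcal M$ is $t$. By (6), the function
$$g(x)=d^2(x,w')-|x-b|^2-t^2$$
is nonnegative on $B$ and vanishes on $(1-h)B$. It is $2t$-Lipschitz by Lemma 1, so $g\le2th$ on $B$. By (3) and (10),
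$$M_n(w',a)-M_n(\psi(a),a)=|a-b|^2+t^2+\frac1n\sum_is_ig(\theta_i)\ge-th\rho=-72t.$$
For points of $\mathcal M$ the same difference is nonnegative. Minimizers exist because $\Omega$ is compact. Comparison with (11) shows that each of them has $t\ge1/32$. ∎

## References

I. Bárány and Z. Füredi. On the shape of the convex hull of random points. *Probability Theory and Related Fields*, 77:231–240, 1988.

L. J. Billera, S. P. Holmes, and K. Vogtmann. Geometry of the space of phylogenetic trees. *Advances in Applied Mathematics*, 27:733–767, 2001.

M. R. Bridson and A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

D. R. Brillinger. A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, pages 97–114. Wadsworth, 1982.

M. L. Eaton. A characterization of spherical distributions. *Journal of Multivariate Analysis*, 20:272–276, 1986.

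J. Fan and H.-G. Müller. Conditional Wasserstein barycenters and interpolation/extrapolation of distributions. *IEEE Transactions on Information Theory*, 71, 2025. arXiv:2107.09218.

Á. Gajardo and H.-G. Müller. Global Fréchet manifold learning for random objects, with application to low-dimensional Wasserstein representations of distributional data. *Journal of Machine Learning Research*, 27:1–49, 2026.

T. O. Gallouët, A. Natale, and G. Todeschi. Toland duality and particle approximations for signed Wasserstein barycenters. arXiv:2609.17073, 2026.

M. Kimura and H. Bondell. Theoretical and practical analysis of Fréchet regression via comparison geometry. arXiv:2502.01995, 2025.

K.-C. Li and N. Duan. Regression analysis under link violation. *The Annals of Statistics*, 17:1009–1052, 1989.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

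M. Naszódi, F. Nazarov, and D. Ryabogin. Fine approximation of convex bodies by polytopes. *American Journal of Mathematics*, 142, 2020. arXiv:1705.01867.

D. T. Nguyen and C. A. Uribe. Fréchet regression on the Bures-Wasserstein manifold. arXiv:2604.03566, 2026.

A. Petersen, X. Liu, and A. A. Divani. Wasserstein F-tests and confidence bands for the Fréchet regression of density response curves. *The Annals of Statistics*, 49:590–611, 2021.

A. Petersen and H.-G. Müller. Fréchet regression for random objects with Euclidean predictors. *The Annals of Statistics*, 47:691–719, 2019.

C. Schötz. Nonparametric regression in nonstandard spaces. *Electronic Journal of Statistics*, 16, 2022. arXiv:2012.13332.

V. Strassen. The existence of probability measures with given marginals. *The Annals of Mathematical Statistics*, 36:423–439, 1965.

K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. *Contemporary Mathematics*, 338:357–390, 2003.

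Y. Zhou and C. A. Uribe. Proximal DCA for Fréchet regression on Riemannian manifolds with bounded curvature. arXiv:2605.23097, 2026.
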